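\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\U}{\mathbb U}
\newcommand{\M}{\mathbf M}
\newcommand{\G}{\mathbf G}
\newcommand{\T}{\mathbf T}
\newcommand{\Sh}{\mathbf S}
\newcommand{\E}{\mathbb E}
\newcommand{\po}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\Lab}{\mathsf{Lab}}
\newcommand{\trans}{\mathsf t}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Temporal logic control of contractive general Markov decision processes in randomised polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Controllers that enforce temporal logic properties on general Markov decision processes (gMDPs) are usually computed on finite abstractions whose size is exponential in the state dimension. We show that this cost is avoidable when the dynamics contract on average. For a fixed contraction rate and a fixed finite number of inputs, we give a randomised algorithm that computes a near-optimal policy. Its number of model evaluations and arithmetic operations is polynomial in the horizon, the size of the automaton, the inverse accuracy, and the Lipschitz and moment constants of the model, with no further dependence on the dimension. The policy is compared with the true optimum if the labels are Lipschitz in probability, and with the $\eps$-robust optimum if the output map is Lipschitz and the alphabet is fixed. Over an unbounded horizon it nearly attains the $(\eps,\delta)$-robust satisfaction probability at a cost polynomial in $1/\delta$. The result extends to stable linear Gaussian systems with a fixed number of continuous inputs whose size relative to the noise is bounded by a constant. In contrast, finite $(\eps,\delta)$-abstractions of contractive systems can need superpolynomially many states.
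\end{abstract}

\section{Introduction}
Thermal models of buildings, traffic networks and process plants are often dissipative, noisy and of high dimension, yet they are driven by few actuators. Their requirements, such as reaching a set of operating conditions in a given order while avoiding others, are naturally written in temporal logic. Formal synthesis supplies controllers with a guaranteed probability of meeting such requirements. It generally does so by partitioning the state space, which confines it to models with a handful of state variables.

Haesaert, Soudjani and Abate \cite{HSA} address this problem for general Markov decision processes (gMDPs). They make the Bellman recursion robust to an output error $\eps$ and a probability error $\delta$, so that it can be solved on a model that is first reduced in order and then gridded. They leave problems of realistic size to future work. The obstacle is that a higher accuracy calls for both a finer grid and a higher order. We therefore ask whether a near-optimal controller can be computed at a cost that is polynomial in the dimension, the horizon and the accuracy at the same time.

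We prove that it can for gMDPs that contract on average at a fixed rate $\rho<1$ and have a fixed \emph{capacity} $K$. For a contracting system with finitely many inputs, $K$ is the number of inputs. The dynamics may be nonlinear, and the noise may be degenerate or non-Gaussian. We count model evaluations and real arithmetic operations, and the guarantees hold with any prescribed confidence. The results are as follows.
\begin{itemize}
\item For horizon $N$ and accuracy $\eta$, Theorem~\ref{thm:main} gives a policy, and a lower bound on its satisfaction probability, at a cost polynomial in $N$, $1/\eta$, the size of the automaton, and the Lipschitz and moment constants. If the labels are Lipschitz in probability, the bound is within $\eta$ of the true optimum. If the output map is Lipschitz and the alphabet is fixed, it is within $\eta$ of the $\eps$-robust optimum, at a cost that is also polynomial in $1/\eps$. Corollary~\ref{cor:unbounded} treats $(\eps,\delta)$-robust satisfaction over an unbounded horizon.
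\item The class includes systems with a non-contracting component that has a bounded, Lipschitz transition density. It also includes stable linear Gaussian systems with a fixed number of continuous inputs of bounded size relative to the noise (Section~\ref{sec:examples}).
\item The degree of the polynomial is $O(1+\ln(2K)/\ln(1/\rho))$. For algorithms that access the model by evaluations, this is optimal up to a constant factor when $K\ge2$ and $\rho\ge1/K$ (Theorem~\ref{thm:oracle}). No polynomial bound holds for the size of finite $(\eps,\delta)$-abstractions (Theorem~\ref{thm:finite}).
\end{itemize}
The degree is large, so this is a result on complexity and not yet a practical tool.

A contractive system forgets its state after a logarithmic number $L$ of steps. This alone gives only a quasi-polynomial cost, since gridding and nested sampling both spend polynomially many points on each of the $L$ steps. A multilevel sampling tree of depth $L$ has polynomial size. However, its size is exponential in the depth, and its negative weights can amplify errors when such trees are chained. We chain them by running a \emph{shadow} copy of the state, which is restarted from a fixed point every $L$ steps. The shadows at the leaves do not depend on the root, so one table serves all roots. Independence between blocks and a median then make the errors add instead of multiply.

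\smallskip
\noindent\textbf{Related Work.}
Approximate simulation relations for gMDPs and robust dynamic programming are developed in \cite{HSA17,HSA,HS}. Gracia and Lahijanian \cite{GL} show that suitable abstractions converge to the finite-horizon optimum as a partition of the state space is refined. For incrementally stable systems, the abstractions of \cite{LGG,ZTA} avoid a partition by applying the last $L$ inputs to a fixed source state. Our shadow state borrows this idea. Those abstractions do not record the realised noise, to which an optimal policy must react.

Sparse sampling \cite{KMN} is independent of the dimension but exponential in the horizon. Multilevel Monte Carlo \cite{Heinrich,Giles} improves the dependence on the accuracy. The closest result is that of Beck, Jentzen, Kleinberg and Kruse \cite{BJKK}, who solve discounted Bellman equations with finitely many inputs at polynomial cost in any dimension. They need no stability, but their exponent may grow without bound as the discount factor tends to one. Our Lemma~\ref{lem:tree} adapts their estimator, and we claim no novelty for its telescoping construction. Related estimators treat a fixed number of stages \cite{SW,SHK}, or many nested expectations of the kind arising from semilinear PDEs \cite{BJK}. See \cite{Cost,Noise} for recent work on the cost of planning.

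Random grids and meshes \cite{Rust,BS} and recombining trees \cite{PH} share samples between states, as we do, and are polynomial in the horizon. They rely on transition densities, and their bounds in general deteriorate exponentially with the dimension; see also \cite{Bray}. We know of no earlier algorithm for contractive systems that is polynomial in the horizon, the accuracy and the dimension together.

\medskip
Section~\ref{sec:problem} defines the model class and the problem. Section~\ref{sec:block} treats one block of $L$ steps, and Section~\ref{sec:main} gives the algorithm and the lower bounds. Section~\ref{sec:examples} applies the result to concrete classes of systems. All proofs are in the appendix.

\section{Problem statement: near-optimal temporal logic control}\label{sec:problem}
\subsection{Preliminaries and notation}
All spaces are Polish, and all maps and kernels are Borel measurable. We write $\clip(a):=\min(1,\max(0,a))$ and use $|\cdot|$ for the Euclidean norm. For a random variable $Z$, we put $\|Z\|_2:=(\E Z^2)^{1/2}$.

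\subsection{Contractive general Markov decision processes}
A gMDP $\M=(\X,\pi,\mathbb T,\U,h,\Y)$ has a state space $(\X,d)$, an initial law $\pi$, an input set $\U$, a transition kernel $\mathbb T(\cdot|x,u)$, and an output map $h$ into a metric space $(\Y,d_\Y)$. It evolves by $x(0)\sim\pi$, $x(t+1)\sim\mathbb T(\cdot|x(t),u(t))$ and $y(t)=h(x(t))$. A control strategy chooses $u(t)$, possibly at random, from $x(0),\dots,x(t)$ and the earlier inputs. The set $\U$ is finite, except in Corollary~\ref{cor:linear}.

We use a controlled version of iterated function systems with place-dependent probabilities \cite{BDEG}.

\begin{definition}[Contractive gMDP]\label{def:contr}
Let $\rho\in(0,1)$ and $K\ge1$. Suppose that $\M$ is given by a probability space $(\Xi,\nu)$, a map $f:\X\times\Xi\to\X$ and probability densities $p(\cdot|x,u)$ with respect to $\nu$, so that $\mathbb T(\cdot|x,u)$ is the law of $f(x,\xi)$ under
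\[
\nu_{x,u}(d\xi):=p(\xi|x,u)\,\nu(d\xi).
\]
We call $\M$ \emph{$(\rho,K)$-contractive}, with base point $x_*\in\X$ and constants $\Lambda,D>0$, if the following hold for all $x,z\in\X$ and $u\in\U$:
\begin{description}
\item[\textbf{C1.}] $\int d(f(x,\xi),f(z,\xi))\,\nu_{x,u}(d\xi)\le\rho\,d(x,z)$;
\item[\textbf{C2.}] $\int d(f(x_*,\xi),x_*)\,\nu_{x,u}(d\xi)\le D$ and $\int d(x',x_*)\,\pi(dx')\le D$;
\item[\textbf{C3.}] $\int|p(\xi|x,u)-p(\xi|z,u)|\,\nu(d\xi)\le\Lambda\,d(x,z)$;
\item[\textbf{C4.}] $p(\xi|x,u)=\langle\theta(x,u),\phi(x,\xi)\rangle$ for all $\xi$, where $\theta$ and $\phi$ take values in a real separable Hilbert space, $\|\theta\|\le1$ and $\|\phi\|\le K$.
\end{description}
\end{definition}

The capacity $K$ bounds how much the input can change the law of $\xi$ in one step. In particular, \textbf{C4} implies $p\le K$.

The basic example is $x(t+1)=\Psi(x(t),u(t),w(t))$ with i.i.d.\ noise, finite first moments and
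\[
\E\,d(\Psi(x,u,w),\Psi(z,u,w))\le\rho\,d(x,z).
\]
Take $\xi=(u',w)$ with $u'$ uniform on $\U$, and put $f(x,\xi)=\Psi(x,u',w)$ and $p=|\U|\,\mathbf 1\{u'=u\}$. Then \textbf{C3} is trivial. With $e_u$ the unit vectors of $\mathbb R^{\U}$, \textbf{C4} holds for $\theta=e_u$, $\phi=|\U|e_{u'}$ and $K=|\U|$. In this case our algorithm needs only a simulator of the dynamics in which noise samples can be reused.

\subsection{Robust satisfaction of temporal properties}
Let $\Lab:\Y\to\Sigma$ be a labelling with a finite alphabet, and let $(Q,q_0,\Sigma,F,\trans)$ be a deterministic finite automaton (DFA). Its run is
\[
q(0)=\trans(q_0,\Lab(y(0))),\qquad q(t+1)=\trans(q(t),\Lab(y(t+1))).
\]
For a horizon $N$, the objective is the event $q(N)\in F$. This covers bounded reachability, safety and reach-avoid properties. A syntactically co-safe LTL (scLTL) formula $\psi$ has a DFA in which $F$ is absorbing and is reached exactly when $\psi$ holds \cite{KV}.

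For $\eps>0$, let $\Lab_\eps(y):=\{\sigma:\dist(y,\Lab^{-1}(\sigma))<\eps\}$, and let $\Lab_0(y):=\{\Lab(y)\}$. The \emph{overlap} is
\[
\chi:=\max_y|\Lab_\eps(y)|\le|\Sigma|,
\]
so $\chi=1$ when $\eps=0$. For $\delta\in[0,1)$, the robust recursion of \cite{HSA}, applied to $\M$ itself, starts from $R_0^\delta(x,q):=\mathbf 1_F(q)$ and reads
\begin{align*}
R^\delta_{k+1}(x,q)&:=\clip\Big(\max_u\int\min_{\sigma\in\Lab_\eps(h(x'))}R_k^\delta(x',\trans(q,\sigma))\,\mathbb T(dx'|x,u)-\delta\mathbf 1_{Q\setminus F}(q)\Big),\\
r_N^{\eps,\delta}&:=\clip\Big(\int\min_{\sigma\in\Lab_\eps(h(x))}R_N^\delta(x,\trans(q_0,\sigma))\,\pi(dx)-\delta\Big).
\end{align*}
We use open balls where \cite{HSA} uses closed ones, which can only increase these values. Write $r^\eps_N:=r_N^{\eps,0}$. By dynamic programming on $\X\times Q$ \cite{TMKA}, $r_N^0$ is the maximum of $\po(q(N)\in F)$ over all strategies. If $F$ is absorbing, $r_N^{\eps,\delta}$ increases with $N$ to a limit $r^{\eps,\delta}$, the \emph{$(\eps,\delta)$-robust satisfaction probability}.

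\begin{definition}[Admissible margin]\label{def:margin}
A margin $\eps\in(0,1]$ is \emph{admissible} if $h$ is $\Lambda$-Lipschitz; we then put $\Lambda_\eps:=\Lambda/\eps$. The margin $\eps=0$ is admissible if the labels are \emph{Lipschitz in probability}, that is,
\[
\nu_{x,u}\big\{\xi:\Lab(h(f(x,\xi)))\ne\Lab(h(f(z,\xi)))\big\}\le\Lambda\,d(x,z)\quad\text{for all }x,z,u;
\]
we then put $\Lambda_0:=\Lambda$.
\end{definition}

\subsection{Problem statement}
\begin{problem}\label{prob}
Given a contractive gMDP, a DFA, an admissible margin $\eps$, a horizon $N\ge1$ and $\eta,\beta\in(0,1)$, compute a policy $\mu$ and a number $\underline r$ such that, with probability at least $1-\beta$ over the random choices of the algorithm,
\begin{equation}\label{eq:goal}
\po_\mu(q(N)\in F)\ \ge\ \underline r\ \ge\ r_N^\eps-\eta .
\end{equation}
\end{problem}

We count each of the following as one \emph{operation}: a sample from $\nu$ or $\pi$; an evaluation of $f$, $p$, $h$, $\Lab$ or $\trans$; for $\eps>0$, an evaluation of $\dist(y,\Lab^{-1}(\sigma))$; a real arithmetic operation, comparison or memory access. The point $x_*$ and the constants $\rho,K,\Lambda,D,\chi$ are known. The metric $d$ and the maps $\theta,\phi$ are used only in the analysis.

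\section{Approximating the Bellman recursion over one block}\label{sec:block}
Throughout this section $\M$ is $(\rho,K)$-contractive and $\eps$ is admissible. We put
\[
H:=\frac{2\Lambda_\eps}{1-\rho},\qquad \bar D:=\frac D{1-\rho}.
\]

\subsection{A Lipschitz version of the robust recursion}
The minimum over $\Lab_\eps$ is discontinuous in the state, so we replace it by a penalised minimum. Define
\[
c_\sigma(x):=\begin{cases}\min\{1,\dist(h(x),\Lab^{-1}(\sigma))/\eps\}&\text{if }\eps>0,\\ \mathbf 1\{\sigma\ne\Lab(h(x))\}&\text{if }\eps=0.\end{cases}
\]
For $V:\X\times Q\to[0,1]$, put
\begin{align*}
\G V(x,q)&:=\min_{\sigma\in\Sigma}\big[V(x,\trans(q,\sigma))+c_\sigma(x)\big],\\
\T^uV(x,q)&:=\int\G V(f(x,\xi),q)\,\nu_{x,u}(d\xi),\qquad \T V:=\max_u\T^uV.
\end{align*}
The true letter has penalty $0$, and letters outside $\Lab_\eps(h(x))$ have penalty $1$. Hence $\G V$ takes values in $[0,1]$, the minimum is attained in $\Lab_\eps(h(x))$, and
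\begin{equation}\label{eq:G}
|\G V-\G V'|(x,q)\le\max_{\sigma\in\Lab_\eps(h(x))}|V-V'|(x,\trans(q,\sigma)).
\end{equation}
With $k$ the number of remaining steps, define
\[
V_0:=\mathbf 1_F,\quad V_k^u:=\T^uV_{k-1},\quad V_k:=\max_uV_k^u,\quad v_N:=\int\G V_N(x,q_0)\,\pi(dx).
\]

\begin{lemma}\label{lem:soft}
We have $v_N\ge r_N^\eps$, and each $V_k(\cdot,q)$ is $H$-Lipschitz. Under every strategy, $\E\,d(x(t),x_*)\le\bar D$ for all $t$, and
\begin{equation}\label{eq:perf}
\po(q(N)\in F)\ge v_N-\sum_{t=0}^{N-1}\E\Big[\big(V_{N-t}-V_{N-t}^{u(t)}\big)(x(t),q(t))\Big].
\end{equation}
\end{lemma}

\subsection{The shadow state}
We attach to $x$ a second state $z$. It is driven by the same $\xi$, but affects neither the labels nor the law of $\xi$. For $W:\X\times\X\times Q\to[0,1]$ the operators become
\begin{align*}
\G W(x,z,q)&:=\min_\sigma\big[W(x,z,\trans(q,\sigma))+c_\sigma(x)\big],\\
\T^uW(x,z,q)&:=\int\G W(f(x,\xi),f(z,\xi),q)\,\nu_{x,u}(d\xi),\qquad \T W:=\max_u\T^uW.
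\end{align*}
They agree with the earlier operators when $W$ does not depend on $z$, and \eqref{eq:G} still holds. For $V:\X\times Q\to[0,1]$ and $j\ge1$, let $V^\flat(x,z,q):=V(z,q)$ and
\[
\Sh_j^uV(x,q):=\big(\T^u\T^{j-1}V^\flat\big)(x,x_*,q).
\]
This is the optimal value of $j$ steps from $(x,q)$ with first input $u$, when the terminal payoff is read at a shadow started from $x_*$.

Let $\lambda_L$ be the law of $z_L$, where $z_0=x_*$, $z_{i+1}=f(z_i,\xi_i)$, and the $\xi_i$ are independent with law $\nu$. The next lemma shows that errors pass through a block without amplification. They may even be arbitrary on a set that is small for this one fixed measure.

\begin{lemma}\label{lem:shadow}
Let $a\ge0$, $\gamma>0$ and $L\ge1$ satisfy $\rho^L(2\gamma+H)\le\gamma$. Suppose that $\widehat V:\X\times Q\to[0,1]$ and a Borel set $E\subseteq\X$ satisfy
\[
|\widehat V-V_k|(z,q)\le a+\gamma\,d(z,x_*)\quad\text{for all }z\notin E,\ q\in Q.
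\]
Then for all $x,q,u$,
\[
|\Sh_L^u\widehat V-V_{k+L}^u|(x,q)\le a+\gamma\bar D+K^L\lambda_L(E)+\gamma\,d(x,x_*).
\]
\end{lemma}

\subsection{Multilevel trees}
\begin{definition}[Multilevel tree]
A tree of depth $0$, at any level, is a single leaf. A tree of depth $j\ge1$ and level $\ell\ge0$ has a root that carries a sample $\xi_{i,m}\sim\nu$ for each $i=0,\dots,\ell$ and $m=1,\dots,8^{\ell-i}$. Below $\xi_{i,m}$ hangs a tree of depth $j-1$ and level $i$ and, if $i\ge1$, a second tree of depth $j-1$ and level $i-1$. All samples and subtrees are independent.
\end{definition}

Given a terminal function $W$, a leaf computes $\widehat W:=W$. Let $\widehat W_{i,m}$ and $\widehat W'_{i,m}$ be the functions computed by the first and second subtree below $\xi_{i,m}$. The root computes
\begin{align}
\Delta_{i,m}&:=\big(\G\widehat W_{i,m}-\G\widehat W'_{i,m}\big)\big(f(x,\xi_{i,m}),f(z,\xi_{i,m}),q\big),\notag\\
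\widehat W^u(x,z,q)&:=\sum_{i=0}^{\ell}\frac1{8^{\ell-i}}\sum_{m=1}^{8^{\ell-i}}p(\xi_{i,m}|x,u)\,\Delta_{i,m},\qquad
\widehat W:=\clip\big(\max_u\widehat W^u\big),\label{eq:tree}
\end{align}
where the subtracted term is omitted for $i=0$. The same samples are used for all $(x,z,q)$ and all $u$.

\begin{lemma}\label{lem:tree}
A tree of depth $j\ge1$ and level $\ell$ has at most $4^j16^\ell$ nodes. For every deterministic $W:\X\times\X\times Q\to[0,1]$ and every $(x,z,q)$,
\[
\Big\|\max_u\big|\widehat W^u-\T^u\T^{j-1}W\big|(x,z,q)\Big\|_2\le(6K\sqrt\chi)^j\,2^{-\ell}.
\]
\end{lemma}

\section{Temporal logic control in polynomial time}\label{sec:main}
\subsection{Bounded horizons}
Define
\[
\kappa:=9K\sqrt\chi,\qquad\Theta:=\frac{36N^2(1+\Lambda_\eps D)}{(1-\rho)^2\eta},\qquad\Gamma:=\kappa\,\Theta^{1+\ln\kappa/\ln(1/\rho)}.
\]
The algorithm uses the tolerance, block length and level
\[
\alpha:=\frac\eta{18N^2},\qquad L:=\Big\lceil\frac{\ln\Theta}{\ln(1/\rho)}\Big\rceil,\qquad\ell:=\Big\lceil\log_2\frac{3(6K\sqrt\chi)^L}\alpha\Big\rceil .
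\]
Let $J$ be the least odd positive integer with $N^2|Q|K^L(2/3)^J\le\alpha\beta/2$.

\smallskip
\noindent\textbf{Procedure} \textsc{Values}$(k)$. Write $k=k_0+sL$ with $1\le k_0\le L$, and put $\widehat V_{[-1]}:=\mathbf 1_F$. For each stage $i=0,\dots,s$, do the following.
\begin{enumerate}
\item Draw $J$ new independent trees of level $\ell$ and depth $j_i$, where $j_0:=k_0$ and $j_i:=L$ for $i\ge1$.
\item For each leaf, compute its shadow $z$ by applying $f$ to $x_*$ along the samples on the path from the root. Store $\widehat V_{[i-1]}(z,q)$ at the leaf for every $q\in Q$.
\item For every $x\in\X$, \emph{define} $\widehat V^u_{[i]}(x,q)$ as the median over the $J$ trees of $\widehat W^u(x,x_*,q)$, with terminal function $W=\widehat V_{[i-1]}^\flat$. Put $\widehat V_{[i]}:=\clip(\max_u\widehat V_{[i]}^u)$.
\end{enumerate}
Return the trees and stored values of the last stage. They represent the functions $\widehat V_k^u:=\widehat V^u_{[s]}$ and $\widehat V_k:=\widehat V_{[s]}$.

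\smallskip
The function in step~3 is defined on the whole state space, but it uses the previous stage only through the values stored in step~2. Evaluating it at a new point therefore takes one pass through $J$ trees, with no recursion into earlier stages.

\smallskip
\noindent\textbf{Procedure} \textsc{Synthesis}. Call \textsc{Values}$(k)$ independently for $k=1,\dots,N$. Return the Markov policy
\[
\mu_t(x,q):=\arg\max_u\widehat V^u_{N-t}(x,q),\qquad t=0,\dots,N-1,
\]
with ties broken by a fixed order on $\U$. Let $\hat r$ be the average of $\G\widehat V_N(\cdot,q_0)$ over $\lceil18\eta^{-2}\ln(4/\beta)\rceil$ new samples from $\pi$, and return $\underline r:=\hat r-2\eta/3$.

\begin{theorem}\label{thm:main}
Let $\M$ be $(\rho,K)$-contractive with a finite input set, and let $\eps$ be admissible. Then \textsc{Synthesis} solves Problem~\ref{prob} in
\[
O\Big(N^2\,\Gamma^8\,\ln^2(\Gamma|Q|/\beta)\;|Q|\,(|\U|+|\Sigma|)\Big)
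\]
operations. One evaluation of the policy takes $O\big(\Gamma^4\ln(\Gamma|Q|/\beta)\,|Q|(|\U|+|\Sigma|)\big)$ operations. The implied constants are universal.
\end{theorem}

For fixed $\rho$, $K$ and $\chi$, the cost is thus polynomial in $N$, $1/\eta$, $\Lambda_\eps D$, $|Q|$, $|\U|$, $|\Sigma|$ and $\ln(1/\beta)$. The state space enters only through $\Lambda_\eps D$ and the cost of one operation. It may be infinite-dimensional.

\subsection{Unbounded horizons}
\begin{corollary}\label{cor:unbounded}
Under the assumptions of Theorem~\ref{thm:main}, let the DFA represent an scLTL formula $\psi$, with $F$ absorbing. Run \textsc{Synthesis} with accuracy $\eta/2$, and continue $\mu$ arbitrarily after time $N$. Each of the following holds with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] If $\delta\in(0,1)$ and $N=\lceil\delta^{-1}\ln(2/\eta)\rceil$, then $\po_\mu(\psi)\ge\underline r\ge r^{\eps,\delta}-\eta$.
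\item[(b)] Let $\tau$ be the first time at which $q(t)\in F$, and let $\bar\tau>0$. If $\eps=0$ and $N=\lceil2\bar\tau/\eta\rceil$, then $\po_\mu(\psi)\ge\underline r\ge\po_{\mathbf C}(\psi)-\eta$ for every strategy $\mathbf C$ with $\E_{\mathbf C}[\tau\mathbf 1\{\tau<\infty\}]\le\bar\tau$.
\end{enumerate}
\end{corollary}

\subsection{Lower bounds}
The degree of the polynomial has to depend on $\rho$ and $K$.

\begin{theorem}\label{thm:oracle}
Let $K\ge2$ and $N\ge1$ be integers, let $\rho\in(0,1)$, and put $\eps=\rho^N$. There is a family of $(\rho,K)$-contractive gMDPs with $|\U|=K$, $|Q|=|\Sigma|=2$, $\Lambda=D=\chi=1$ and admissible margin $\eps$ with the following property. Every algorithm that solves Problem~\ref{prob} on this family with $\eta=\beta=1/2$ needs, in the worst case, at least
\[
\tfrac14\,(1/\eps)^{\ln K/\ln(1/\rho)}-1
\]
operations for the synthesis and one run of the policy together.
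\end{theorem}

Up to logarithmic factors, Theorem~\ref{thm:main} gives the exponent $8+8\ln(9K)/\ln(1/\rho)$ on this family. For $\rho\ge1/K$, this is within a universal constant factor of the exponent in Theorem~\ref{thm:oracle}.

We next compare with finite abstractions. The relation $\M_1\preceq_\eps^\delta\M$ of \cite{HSA17,HSA} asks for a measurable set $\mathcal R\subseteq\X_1\times\X$ with three properties. Related states have outputs at distance at most $\eps$. The initial laws have a coupling that gives $\mathcal R$ mass at least $1-\delta$. Finally, for each related pair and each input of $\M_1$, one can measurably choose a possibly random input of $\M$ and a coupling of the two transitions that gives $\mathcal R$ mass at least $1-\delta$.

\begin{theorem}\label{thm:finite}
For $n\ge2$, let $\M$ be the system on $\mathbb R^n$ given by
\[
x_i(t+1)=\tfrac12x_{i+1}(t)+w_i(t),\quad i=1,\dots,n,\qquad y(t)=x_1(t),
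\]
where $x_{n+1}:=0$, and $x(0)$ and the $w(t)$ are independent standard Gaussian vectors. If $\M_1\preceq_\eps^\delta\M$ with $\eps=\delta=4^{-n}$, then $\M_1$ has at least $2^{(n-1)(n-2)-1}=(1/\eps)^{\Omega(\log(1/\eps))}$ states.
\end{theorem}

This system is $(\frac12,1)$-contractive with $\Lambda=1$ and $D=\sqrt n$. Hence no combination of order reduction and gridding yields $(\eps,\delta)$-abstractions of polynomial size for the whole class covered by Theorem~\ref{thm:main}.

\section{Application to nonlinear and linear Gaussian systems}\label{sec:examples}
Condition \textbf{C1} concerns only the part of the dynamics that remains once $\xi$ is fixed. Expanding or multistable behaviour can be placed in the density $p$.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] Let $x=(a,b)$, where $a$ lies in a bounded metric space with metric $d_a$ and $b$ lies in a metric space with metric $d_b$. Suppose that $a(t+1)$ has a density $p_0(\cdot|x(t),u(t))\le K_0$ with respect to a probability measure $\nu_0$, and that $x\mapsto p_0(\cdot|x,u)$ is Lipschitz into $L^1(\nu_0)$. Suppose that $b(t+1)=\Psi(x(t),u(t),w(t))$ with independent i.i.d.\ noise, where for some $c_0>0$
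\[
\E\,d_b(\Psi(x,u,w),\Psi(x',u,w))\le c_0\,d_a(a,a')+\rho\,d_b(b,b').
\]
If $\pi$ and $\Psi(x_*,u,w)$ have finite first moments, the system is $(\rho,K_0|\U|)$-contractive.
\item[(b)] On a separable Banach space, let
\[
x(t+1)=\Psi(x(t))+B_0\big(g(x(t),u(t))+w(t)\big)+w'(t).
\]
Suppose that $\Psi$ is $\rho$-Lipschitz, $B_0$ is linear, and $g$ is $\mathbb R^m$-valued, Lipschitz in $x$ and satisfies $|g|\le R$. Let $w(t)\sim\mathcal N(0,I_m)$ and $w'(t)$ be independent i.i.d.\ sequences. If $\pi$ and $w'$ have finite first moments, the system is $(\rho,2^{m/2}e^{R^2/2})$-contractive, whatever the size of $\U$.
\end{enumerate}
\end{proposition}

Neither part imposes a small-gain condition: $c_0$ and the Lipschitz constant of $g$ are arbitrary. Since the capacity in (b) does not depend on $|\U|$, a continuous input set can be gridded finely without changing $K$.

\smallskip
\noindent\textbf{Linear Gaussian systems.} Consider the model class of \cite[Section~5]{HSA},
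\[
x(t+1)=Ax(t)+Bu(t)+B_ww(t),\qquad x(0)=x_0\in\mathbb R^n,
\]
with standard Gaussian noise. Let the letter of a state be determined by finitely many inequalities $a_j^\top x\le b_j$. We assume $B_w^\top a_j\ne0$, and scale each inequality so that $|B_w^\top a_j|=1$.

\begin{corollary}\label{cor:linear}
Fix $\rho\in(0,1)$, $m\ge1$ and $R>0$. Suppose that $\|A^k\|\le c_A\rho^k$ for all $k\ge0$, and that one of the following holds:
\begin{enumerate}
\item[(i)] $\U$ consists of at most $m$ points of the unit ball;
\item[(ii)] $\U=[-1,1]^m$ and $B=B_wP$ for a given matrix $P$ with $|Pu|\le R$ on $\U$.
\end{enumerate}
Then, with probability at least $1-\beta$, one can compute a policy whose probability of $q(N)\in F$ is within $\eta$ of the supremum over all strategies. The number of arithmetic operations, exponentials and scalar random samples is polynomial in the matrix dimensions, the number of inequalities, $N$, $1/\eta$, $|Q|$, $|\Sigma|$, $\ln(1/\beta)$, $c_A$, $|x_0|$, $\|B\|$, $\|B_w\|$ and $\max_j|a_j|$.
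\end{corollary}

\noindent\textbf{Discounted rewards.} Theorem~\ref{thm:main} also applies to the criterion studied in \cite{BJKK}. Let $g:\X\to[0,1]$ be a Lipschitz reward and $\vartheta$ a discount factor. Add to the state a coordinate $a$ that is redrawn uniformly from $[0,1]$ at each step. Emit \emph{win} if $a<(1-\vartheta)g(x)$, \emph{continue} if $a\ge1-\vartheta$, and \emph{lose} otherwise. By \textbf{C1}, these labels are Lipschitz in probability. The probability of \emph{continue} until \emph{win} is $(1-\vartheta)\E\sum_t\vartheta^tg(x(t))$, and truncation at $N$ changes it by at most $\vartheta^N$. For fixed $\rho$ and $K$ the cost is therefore polynomial in $1/(1-\vartheta)$, with a degree that does not depend on $\vartheta$.

\section{Conclusions and future work}
For a fixed contraction rate, capacity and label overlap, near-optimal temporal logic control of gMDPs takes polynomially many operations in any dimension, although finite $(\eps,\delta)$-abstractions of polynomial size need not exist. The result assumes full state observation and exact real arithmetic. Over unbounded horizons it compares with the robust value, or with strategies of bounded expected acceptance time, and not with the unrestricted optimum. The main open questions are the exact degree of the polynomial and the treatment of integrators and of continuous inputs that do not act through the noise.

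\appendix
\section{Proofs}
We use repeatedly that \textbf{C1} with $z=x_*$, \textbf{C2} and the triangle inequality give
\begin{equation}\label{eq:drift}
\int d(f(x,\xi),x_*)\,\nu_{x,u}(d\xi)\le\rho\,d(x,x_*)+D .
\end{equation}

\begin{proof}[of Lemma~\ref{lem:soft}]
The minimum in $\G V$ is attained in $\Lab_\eps(h(x))$, the penalties are nonnegative, and the true letter has penalty $0$. Therefore
\begin{equation}\label{eq:sandwich}
\min_{\sigma\in\Lab_\eps(h(x))}V(x,\trans(q,\sigma))\le\G V(x,q)\le V\big(x,\trans(q,\Lab(h(x)))\big).
\end{equation}
The left inequality gives $R_k^0\le V_k$ by induction, and hence $r_N^\eps\le v_N$.

In both cases of Definition~\ref{def:margin},
\[
\int\max_\sigma|c_\sigma(f(x,\xi))-c_\sigma(f(z,\xi))|\,\nu_{x,u}(d\xi)\le\Lambda_\eps\,d(x,z).
\]
For $\eps=0$ this is the assumption. For $\eps>0$ it follows from \textbf{C1}, because each $c_\sigma$ is $\Lambda_\eps$-Lipschitz. The function $V_0$ is constant in $x$. If $V_{k-1}$ is $H$-Lipschitz, then
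\[
|\G V_{k-1}(x',q)-\G V_{k-1}(z',q)|\le H\,d(x',z')+\max_\sigma|c_\sigma(x')-c_\sigma(z')|.
\]
Since $0\le\G V_{k-1}\le1$, conditions \textbf{C3} and \textbf{C1} yield
\begin{align*}
&|V_k^u(x,q)-V_k^u(z,q)|\\
&\quad\le\int|\G V_{k-1}(f(x,\xi),q)-\G V_{k-1}(f(z,\xi),q)|\,\nu_{x,u}(d\xi)+\Lambda\,d(x,z)\\
&\quad\le(\rho H+\Lambda_\eps+\Lambda)\,d(x,z)\le H\,d(x,z),
\end{align*}
where we used $\Lambda\le\Lambda_\eps$. The maximum over $u$ preserves this bound.

The moment bound follows by induction from \eqref{eq:drift}, because $D\le\bar D=\rho\bar D+D$. Finally, the right inequality in \eqref{eq:sandwich} gives $\E V_N(x(0),q(0))\ge v_N$ and
\[
\E V_{N-t-1}(x(t+1),q(t+1))\ge\E V_{N-t}^{u(t)}(x(t),q(t)).
\]
Summing over $t$ and using $\E V_0(x(N),q(N))=\po(q(N)\in F)$ proves \eqref{eq:perf}. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:shadow}]
Let $W:=\widehat V^\flat$ and $W'(x,z,q):=V_k(x,q)$. Both take values in $[0,1]$. By the hypothesis, Lemma~\ref{lem:soft} and $d(z,x_*)\le d(x,x_*)+d(x,z)$,
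\[
|W-W'|(x,z,q)\le a+\gamma\,d(x,x_*)+(\gamma+H)\,d(x,z)+\mathbf 1_E(z).
\]
Put $b_0:=\mathbf 1_E$ and $b_{j+1}(z):=\int b_j(f(z,\xi))\,\nu(d\xi)$. Define
\[
e_j(x,z):=a+\gamma D\sum_{i=0}^{j-1}\rho^i+\gamma\rho^jd(x,x_*)+(\gamma+H)\rho^jd(x,z)+K^jb_j(z),
\]
so that $|W-W'|\le e_0$. By \eqref{eq:drift}, \textbf{C1} and $p\le K$, for every $u$,
\[
\int e_j(f(x,\xi),f(z,\xi))\,\nu_{x,u}(d\xi)\le e_{j+1}(x,z).
\]
Together with \eqref{eq:G}, the bound $|\T^jW-\T^jW'|\le e_j$ thus implies $|\T^u\T^jW-\T^u\T^jW'|\le e_{j+1}$ for every $u$. Taking maxima gives the same bound for $\T^{j+1}$. By induction,
\[
|\Sh_L^u\widehat V-V^u_{k+L}|(x,q)\le e_L(x,x_*)\le a+\gamma\bar D+\rho^L(2\gamma+H)\,d(x,x_*)+K^Lb_L(x_*).
\]
Since $b_L(x_*)=\lambda_L(E)$, the claim follows. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:tree}]
Let $n_{j,\ell}$ be the number of nodes. We have $n_{0,\ell}=1$ and, by induction,
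\[
n_{j,\ell}\le1+\sum_{i=0}^\ell8^{\ell-i}\,4^{j-1}(16^i+16^{i-1})\le1+\tfrac{17}8\,4^{j-1}16^\ell\le4^j16^\ell .
\]

Put $c:=6K\sqrt\chi$ and $W_j:=\T^jW$. The stated error bound at depth $j$ implies
\begin{equation}\label{eq:ind}
\|(\widehat W-W_j)(x,z,q)\|_2\le c^j2^{-\ell}\quad\text{for all }(x,z,q),
\end{equation}
because $W_j$ takes values in $[0,1]$. Inequality \eqref{eq:ind} is trivial at depth $0$. Assume it at depth $j-1$ for all levels, and put $b:=\sqrt\chi\,c^{j-1}\ge1$. The maximum in \eqref{eq:G} runs over a deterministic set of at most $\chi$ letters. Hence the function $\widehat W_{\mathrm{sub}}$ computed by a subtree of level $i$ satisfies, at every point,
\begin{equation}\label{eq:sub}
\|\G\widehat W_{\mathrm{sub}}-\G W_{j-1}\|_2\le b\,2^{-i}.
\end{equation}

Fix $(x,z,q)$. The subtrees are independent of $\xi_{i,m}$, and \eqref{eq:sub} is uniform in the point. For $i\ge1$ the triangle inequality therefore gives $\|\Delta_{i,m}\|_2\le3b\,2^{-i}$. This also holds for $i=0$, since $|\Delta_{0,m}|\le1$. By \textbf{C4}, $\widehat W^u(x,z,q)=\langle\theta(x,u),Z\rangle$, where
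\[
Z:=\sum_{i=0}^\ell\frac1{8^{\ell-i}}\sum_{m=1}^{8^{\ell-i}}\phi(x,\xi_{i,m})\,\Delta_{i,m}
\]
does not depend on $u$. The summands are independent and bounded, so
\[
\E\|Z-\E Z\|^2\le\sum_{i=0}^\ell\frac{9K^2b^2\,4^{-i}}{8^{\ell-i}}\le18K^2b^2\,4^{-\ell}.
\]
In expectation the sum in \eqref{eq:tree} telescopes to
\[
\E\widehat W^u(x,z,q)=\int\E\big[\G\widehat W_{\ell,1}(f(x,\xi),f(z,\xi),q)\big]\,\nu_{x,u}(d\xi).
\]
By \eqref{eq:sub}, this differs from $\T^uW_{j-1}(x,z,q)$ by at most $b\,2^{-\ell}$. As $\|\theta\|\le1$,
\[
\max_u|\widehat W^u-\T^uW_{j-1}|(x,z,q)\le b\,2^{-\ell}+\|Z-\E Z\|.
\]
The $L^2$ norm of the right side is at most $(1+\sqrt{18}K)\,b\,2^{-\ell}\le6Kb\,2^{-\ell}=c^j2^{-\ell}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Put $\gamma:=\alpha/\bar D$. The choice of $\Theta$ gives $\Theta\ge1/\alpha$ and $\rho^{-L}\ge\Theta\ge2+H/\gamma$. Thus $\rho^L(2\gamma+H)\le\gamma$, as Lemma~\ref{lem:shadow} requires. All computed functions are finite compositions of measurable maps, so they are jointly measurable in the state and the samples.

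\smallskip
\emph{Step 1: exceptional sets.} Consider stage $i$ of one call of \textsc{Values}, and define the random set
\[
E_i:=\Big\{x:\ \max_{q,u}\big|\widehat V^u_{[i]}-\Sh^u_{j_i}\widehat V_{[i-1]}\big|(x,q)>\alpha\Big\}.
\]
Condition on the trees of the earlier stages. These determine $\widehat V_{[i-1]}$ on all of $\X\times Q$, and the new trees are independent of them. Lemma~\ref{lem:tree} therefore applies with $W=\widehat V_{[i-1]}^\flat$.

Fix $(x,q)$. By the choice of $\ell$, the error of one tree, maximised over $u$, has $L^2$ norm at most $\alpha/3$. It exceeds $\alpha$ with probability at most $1/9$. If fewer than half of the trees have such an error, all the medians are within $\alpha$. The opposite event has probability at most $2^J9^{-J/2}=(2/3)^J$. Hence
\[
\po(x\in E_i)\le|Q|(2/3)^J\quad\text{for every fixed }x.
\]
Let $\lambda$ be a probability measure on $\X$ that is deterministic, or random and independent of this call. Fubini's theorem, Markov's inequality and the choice of $J$ give
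\begin{equation}\label{eq:bad}
\po\big(\lambda(E_i)>\alpha K^{-L}\big)\le\frac{|Q|(2/3)^JK^L}\alpha\le\frac\beta{2N^2}.
\end{equation}

\emph{Step 2: the good event.} Let $\pi_t$ be the law of $x(t)$ under the computed policy. It is determined by $\mu_0,\dots,\mu_{t-1}$, that is, by the calls with $k>N-t$. In particular, $\pi_{N-k}$ is independent of \textsc{Values}$(k)$. In that call, apply \eqref{eq:bad} with $\lambda=\lambda_L$ at the stages $i<s$, and with $\lambda=\pi_{N-k}$ at stage $s$. There are at most $N^2$ stages in all calls together. With probability at least $1-\beta/2$, every call therefore satisfies
\begin{equation}\label{eq:good}
K^L\lambda_L(E_i)\le\alpha\quad(i<s),\qquad\pi_{N-k}(E_s)\le\alpha .
\end{equation}
In Steps 3 and 4 we fix trees for which \eqref{eq:good} holds.

\smallskip
\emph{Step 3: accuracy of the values.} We claim that, in each call,
\[
|\widehat V^u_{[i]}-V^u_{k_0+iL}|(x,q)\le(3i+1)\alpha+\gamma\,d(x,x_*)\quad\text{for all }x\notin E_i\text{ and all }q,u.
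\]
For $i=0$ this holds because $\mathbf 1_F$ does not depend on the state, so that $\Sh^u_{k_0}\mathbf 1_F=V_{k_0}^u$. Suppose that it holds for some $i<s$. The same bound then holds for $|\widehat V_{[i]}-V_{k_0+iL}|$. Lemma~\ref{lem:shadow}, with $\gamma\bar D=\alpha$ and \eqref{eq:good}, gives for all $x$
\[
|\Sh_L^u\widehat V_{[i]}-V^u_{k_0+(i+1)L}|(x,q)\le(3i+3)\alpha+\gamma\,d(x,x_*).
\]
Outside $E_{i+1}$, passing to $\widehat V^u_{[i+1]}$ adds at most $\alpha$. This proves the claim. Since $s\le N-1$,
\begin{equation}\label{eq:acc}
|\widehat V_k^u-V_k^u|(x,q)\le\alpha\big(3N-2+d(x,x_*)/\bar D\big)\quad\text{for all }x\notin E_s.
\end{equation}

\emph{Step 4: the policy and the bound.} Let $k=N-t$. The loss $V_k-V_k^{\mu_t}$ of the chosen input is at most twice the right side of \eqref{eq:acc} outside $E_s$, and at most $1$ on $E_s$. By the moment bound of Lemma~\ref{lem:soft} and \eqref{eq:good}, its expectation at $(x(t),q(t))$ is at most $2\alpha(3N-1)+\alpha\le6N\alpha$. Now \eqref{eq:perf} gives
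\[
\po_\mu(q(N)\in F)\ge v_N-6N^2\alpha=v_N-\eta/3 .
\]
For $k=N$ we have $\pi_0=\pi$, and \eqref{eq:G}, \eqref{eq:good} and \eqref{eq:acc} give
\[
\Big|\int\G\widehat V_N(x,q_0)\,\pi(dx)-v_N\Big|\le3N\alpha\le\eta/6 .
\]
By Hoeffding's inequality, $\hat r$ is within $\eta/6$ of this integral with probability at least $1-\beta/2$. In that case $v_N-\eta\le\underline r\le v_N-\eta/3$. Since $v_N\ge r_N^\eps$, \eqref{eq:goal} holds with total probability at least $1-\beta$.

\smallskip
\emph{Step 5: cost.} We have $\Theta\kappa^L\le\Gamma$ and $2^\ell\le6\Theta(6K\sqrt\chi)^L$. Since $6\sqrt2\le9$, each tree has at most $4^L16^\ell\le(6\Theta\kappa^L)^4\le(6\Gamma)^4$ nodes. Also $N^2K^L/\alpha\le\Gamma^2$, so $J=O(\ln(\Gamma|Q|/\beta))$.

To evaluate a stage at a point $x$ for all $q$ and $u$, propagate $x$ down each tree, read the stored values at the leaves, and apply \eqref{eq:tree} upwards. This takes $O(|Q|(|\U|+|\Sigma|))$ operations per node, and medians take linear time. The total is $O(J\Gamma^4|Q|(|\U|+|\Sigma|))$, which is also the cost of evaluating the policy. Filling the leaves of one stage takes $O(J\Gamma^4)$ such evaluations, and there are at most $N^2$ stages. The $O(J\Gamma^2)$ evaluations needed for $\hat r$ are of lower order. \qed
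\end{proof}

\begin{proof}[of Corollary~\ref{cor:unbounded}]
Since $F$ is absorbing, $\po_\mu(\psi)\ge\po_\mu(q(N)\in F)$. By Theorem~\ref{thm:main}, it suffices to show that each benchmark is at most $r_N^\eps+\eta/2$.

(a) We claim that $R^\delta_{j+k}\le R^0_k+(1-\delta)^k$ for all $j,k\ge0$. This is clear for $k=0$, and for $q\in F$, where $R_k^0=1$. Assume it for $k$, let $q\notin F$, and let $a\in[0,1]$ be the maximised integral in the definition of $R^\delta_{j+k+1}(x,q)$. Then $a\le R^0_{k+1}(x,q)+(1-\delta)^k$, and
\[
R^\delta_{j+k+1}(x,q)=\clip(a-\delta)\le(1-\delta)a\le R^0_{k+1}(x,q)+(1-\delta)^{k+1}.
\]
Taking $k=N$ and $j\to\infty$ gives $r^{\eps,\delta}\le r_N^\eps+(1-\delta)^N\le r_N^\eps+\eta/2$.

(b) By Markov's inequality, $\po_{\mathbf C}(\psi)\le r_N^0+\po_{\mathbf C}(N<\tau<\infty)\le r_N^0+\bar\tau/N$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:oracle}]
Let $\X=\{0,\dots,K\}^N$. For $x\ne z$ put $d(x,z)=\rho^{i-1}$, where $i$ is the first index at which they differ. Start at $x_*=(0,\dots,0)$. An input $u\in\{1,\dots,K\}$ maps $x$ to $(u,x_1,\dots,x_{N-1})$. This map is $\rho$-Lipschitz, so the system is $(\rho,K)$-contractive with $D=1$.

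For a word $z\in\{1,\dots,K\}^N$, let $h_z(x)=\rho^{N-1}\mathbf 1\{x=z\}$. This map is $1$-Lipschitz into $\Y=\{0,\rho^{N-1}\}$. Give the two outputs different letters, so that $\chi=1$. The objective is to reach the nonzero output. Then $r_N^\eps=1$, and a run succeeds exactly when $x(N)=z$. Only $h_z$ depends on $z$, and the outputs before time $N$ are all zero.

An algorithm solving the problem, followed by one run of its policy, reaches $z$ with probability at least $1/4$ for every $z$. Suppose that it evaluates $h_z$ at most $n$ times. Fix its random choices, and consider the computation in which every evaluation returns $0$. That computation tests at most $n$ words and ends in one further word. For any other $z$, the actual computation is identical and fails. Averaging over a uniform $z$ gives $1/4\le(n+1)/K^N$. Finally, $K^N=(1/\eps)^{\ln K/\ln(1/\rho)}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:finite}]
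We may assume that $\M_1$ is finite. Fix a state $z$ of $\M_1$ and a constant input. Let $m_k$ be a median of the output of $\M_1$ after $k$ steps from $z$, for $1\le k\le n-1$. Suppose that $(z,x)\in\mathcal R$. Iterating the couplings keeps the states related up to time $k$ with probability at least $1-k\delta$. The output of $\M$ started at $x$ therefore satisfies
\[
\po(y(k)\le m_k+\eps)\ge\tfrac12-k\delta,\qquad\po(y(k)\ge m_k-\eps)\ge\tfrac12-k\delta .
\]
This output is Gaussian with mean $2^{-k}x_{k+1}$ and variance in $[1,4/3]$. The standard normal quantile function satisfies $\Phi^{-1}(\frac12+a)\le3a$ for $0\le a\le\frac14$, by convexity and $\Phi^{-1}(\frac34)<\frac34$. Since $k\delta\le\frac14$, we obtain
\[
|2^{-k}x_{k+1}-m_k|\le\eps+3\sqrt{4/3}\,k\delta\le5k\eps .
\]
Thus $x_{k+1}$ lies in an interval of length $10k2^k\eps$ that depends only on $z$. Its standard Gaussian measure is at most $4k2^k\eps\le4^{k+1-n}$. By independence of the coordinates,
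\[
\pi\{x:(z,x)\in\mathcal R\}\le\prod_{k=1}^{n-1}4^{k+1-n}=2^{-(n-1)(n-2)}.
\]
The coupling of the initial laws shows that these sets, as $z$ varies, cover $\pi$-measure at least $1-\delta\ge\frac12$. The bound follows. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:examples}]
(a) Use the metric $d=(c_0/\rho)d_a+d_b$. Let $\xi=(a^+,u',w)$ have independent components under $\nu$, with $a^+\sim\nu_0$ and $u'$ uniform on $\U$. Put
\[
f(x,\xi)=(a^+,\Psi(x,u',w)),\qquad p(\xi|x,u)=|\U|\,\mathbf 1\{u'=u\}\,p_0(a^+|x,u).
\]
The first component of $f$ does not depend on $x$, so the assumed inequality is \textbf{C1}. Boundedness of $d_a$ and the moment assumptions give \textbf{C2}, and the Lipschitz assumption on $p_0$ gives \textbf{C3}. Condition \textbf{C4} holds with $\theta=e_u$ and $\phi=|\U|\,p_0(a^+|x,u')\,e_{u'}$.

(b) Let $\xi=(\zeta,w')$, where $\zeta\sim\mathcal N(0,2I_m)$ is independent of $w'$ under $\nu$. Write $g=g(x,u)$, and put
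\[
f(x,\xi)=\Psi(x)+B_0\zeta+w',\qquad p(\xi|x,u)=2^{m/2}\exp\big(g^\top\zeta-\tfrac12|g|^2-\tfrac14|\zeta|^2\big).
\]
Under $\nu_{x,u}$ we have $\zeta\sim\mathcal N(g,I_m)$, so this represents the system. Conditions \textbf{C1} and \textbf{C2} are immediate. By Pinsker's inequality, the $L^1$ distance between $\mathcal N(g,I_m)$ and $\mathcal N(g',I_m)$ is at most $|g-g'|$, which gives \textbf{C3}.

For $a\in\mathbb R^m$, let $\mathbf e(a):=(a^{\mathbf n}/\sqrt{\mathbf n!})_{\mathbf n\in\mathbb N^m}$, in multi-index notation. This sequence is square summable, and $\langle\mathbf e(a),\mathbf e(a')\rangle=\exp(a^\top a')$. With $K=2^{m/2}e^{R^2/2}$, put
\[
\theta=e^{-(R^2+|g|^2)/2}\,\mathbf e(\sqrt2\,g),\qquad\phi=K\,e^{-|\zeta|^2/4}\,\mathbf e(\zeta/\sqrt2).
\]
Then $\langle\theta,\phi\rangle=p$, $\|\theta\|=e^{(|g|^2-R^2)/2}\le1$ and $\|\phi\|=K$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:linear}]
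Use $x_*=0$ and the norm $\|x\|_*:=\sup_{k\ge0}\rho^{-k}|A^kx|$. It satisfies $|x|\le\|x\|_*\le c_A|x|$ and $\|Ax\|_*\le\rho\|x\|_*$.

In case (i), the basic example after Definition~\ref{def:contr} gives $K\le m$. In case (ii), let the columns of $O$ be an orthonormal basis of the range of $P$; there are at most $m$ of them. Then
\[
Bu+B_ww=B_wO\,(O^\top Pu+O^\top w)+B_w(I-OO^\top)w,
\]
and the two noise terms are independent. Proposition~\ref{prop:examples}(b) gives $K\le2^{m/2}e^{R^2/2}$ for every finite subset of $\U$.

In both cases $p$ does not depend on $x$. Condition \textbf{C2} holds with $D=1+c_A(|x_0|+\max_u|Bu|+\|B_w\|_{\mathrm F})$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Under $\nu_{x,u}$, the variable $a_j^\top f(x,\xi)$ is Gaussian with variance one. It differs from $a_j^\top f(z,\xi)$ by the constant $a_j^\top A(x-z)$. The two truth values of the $j$th inequality therefore differ with probability at most $|a_j^\top A(x-z)|\le|a_j|\,\|x-z\|_*$. Hence $\eps=0$ is admissible with $\Lambda=1+\sum_j|a_j|$. Each model evaluation has polynomial arithmetic cost, so Theorem~\ref{thm:main} proves case (i).

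In case (ii), choose a grid $\U_0\subset\U$ that has a point within $\eta/(2NR)$ of every input in the maximum norm. It needs $O((1+NR/\eta)^m)$ points. Since $|P(u-u_0)|\le R\|u-u_0\|_\infty$, rounding an input to the grid changes the transition law by at most $\eta/(2N)$ in $L^1$. Let $V_k$ be the value functions for $\U_0$. Then $\T^uV_{k-1}\le V_k+\eta/(2N)$ for every $u\in\U$. For $\eps=0$, both inequalities in \eqref{eq:sandwich} are equalities. Summing along a run as in the proof of Lemma~\ref{lem:soft} shows that every strategy with inputs in $\U$ succeeds with probability at most $v_N+\eta/2$, where $v_N$ is the optimum for $\U_0$. Theorem~\ref{thm:main}, applied to $\U_0$ with accuracy $\eta/2$, completes the proof. \qed
\end{proof}

\end{document}
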